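\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\sA}{\mathsf A}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Rate-optimal model reduction from empirical Gramians for sectorial linear systems driven by fractional Brownian motion with $H>1/2$}
\author{Claude}
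\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear Young differential equations on a fixed time interval with multiplicative fractional noise of Hurst parameter $H\in(1/2,1)$. The drift is sectorial, as for discretized parabolic equations, the noise coefficients are bounded, and the numbers of noises, inputs and outputs are fixed. The state dimension and the stiffness are arbitrary. We show that, in the worst case over this class, the best reduced model of order $r$ has root mean square output error
\[
r^{-(H+o(1))\log\log r/\log\log\log r}.
\]
For the state error, $H$ is replaced by $H/2$. Both rates are attained without knowledge of the exact Gramians. It suffices to form empirical Gramians from at most $r$ exact snapshots, to enrich their dominant eigenspaces by short rational Krylov sequences, and to apply a Galerkin projection. This succeeds with probability at least $1-1/r$. In particular, the error decays faster than every power of the number of snapshots, although the empirical Gramians converge only at the Monte Carlo rate. The matching lower bounds hold for all linear reduced models driven by the same noise. We also obtain the sharp worst-case decay of the eigenvalues of the exact Gramians.
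\end{abstract}

\section{Introduction}

Model order reduction (MOR) replaces a large dynamical system by a small one that behaves almost identically. Gramian-based methods rely on a fast decay of the eigenvalues of the system Gramians. For deterministic parabolic problems this decay is well understood \cite{GK,Opm}. Less is known in the presence of multiplicative noise. For It\^o equations, reduction errors have been bounded in terms of truncated eigenvalues \cite{BR,RP}, and low-rank approximability of the associated Lyapunov equations was studied in \cite{BB,JMPR}. Kolmogorov widths of bilinear control systems are estimated in \cite{ZFB}. For rough drivers, \cite{RR} identifies directions that can be removed without any error.

Jamshidi and Redmann \cite{JR} introduced Gramians for systems driven by fractional Brownian motion (fBm). For $H>1/2$ they had no Lyapunov equation at their disposal. They therefore proposed to sample the Gramians, in the tradition of empirical Gramians \cite{LMG}. In their experiments with a heat equation of order $1024$, one thousand sample paths gave a reduced order model (ROM) of order $16$ with relative error near $10^{-5}$. This is far below the Monte Carlo scale $1000^{-1/2}$. Their paper contains no error bound for $H>1/2$. It leaves open how many time points and samples are needed, and whether the observability Gramian can be sampled cheaply. It also gives no estimate for the eigenvalue decay on which the method depends.

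We address these questions for systems with sectorial drift and bounded noise coefficients, see \eqref{class}. Put
\begin{equation}\label{Lambda}
\Lambda(r)=\frac{\log r\,\log\log r}{\log\log\log r}.
\end{equation}
From at most $r$ snapshots we construct a ROM of order at most $r$ whose state and output errors satisfy
\[
\cE_x\le e^{-(H/2-o(1))\Lambda(r)},\qquad \cE_y\le e^{-(H-o(1))\Lambda(r)}
\]
with probability at least $1-1/r$ (Theorem \ref{thm:upper}). The bounds are uniform in the state dimension and in the norm of the drift. In the worst case over the class, no linear ROM achieves a constant larger than $H/2$ or $H$, respectively (Theorem \ref{thm:lower}). Hence exact Gramians, even if they were available, could not improve these rates. The worst-case $r$th eigenvalue of either Gramian is $e^{-(H+o(1))\Lambda(r)}$ (Corollary \ref{cor}). Theorem \ref{thm:oracle} also gives a bound for each individual system of the class.

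The proof has four parts.
\begin{enumerate}
\item We move the local slopes of the fBm into the drift and expand the solution in the remaining noise and in resolvents. The treatment of the slopes produces the dependence on $H$. Combining a Neumann series with low-rank approximations of its terms is an idea found in \cite{JMPR}, and our selection of terms is a sparse approximation in the spirit of \cite{CD}.
\item The empirical Gramian need not be close to its mean. It only has to dominate a fraction of it on the relevant subspace. This one-sided principle is known from least squares \cite{Oli}; see \cite{RW} for related bounds in principal component analysis. We verify it by hypercontractivity.
\item A short enrichment turns a good subspace for the states at grid times into a good ROM. This step uses moment matching as for bilinear systems \cite{BD}.
\item For the lower bound, we split off a part of the fBm whose past and future are independent. A Hankel rank argument then applies despite the memory of the noise.
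\end{enumerate}

The results have the following limits. Snapshots are assumed to be exact, and we count snapshots rather than arithmetic operations. The enrichment is an addition to the method of \cite{JR}, and we make no claim about the method without it. The rates are asymptotic, and $\Lambda(r)/\log r$ grows very slowly. The case $H=1/2$ is not treated.

Section \ref{sec2} collects facts about fBm and Young equations. Section \ref{sec3} fixes the class of systems and the error measures. In Section \ref{sec4} we expand fundamental solutions, construct dominant subspaces and analyze empirical Gramians. Section \ref{sec5} contains the ROM and its error bounds. Section \ref{sec6} proves optimality and discusses heat and wave equations.

\section{Fractional Brownian motion and Young equations}\label{sec2}

Let $W=(W_1,\dots,W_q)$ consist of independent fBms with Hurst parameter $H\in(1/2,1)$. We fix exponents
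\[
\tfrac12<\gamma<H,\qquad 1-\gamma<\sigma<\tfrac12,\qquad \sigma+\tfrac12<\beta<1 .
\]
A \emph{driver} is a path $Z:[0,1]\to\mathbb C^q$ that is H\"older continuous of some order larger than $\gamma$. We write $[Z]$ for the largest $\gamma$-H\"older seminorm of its components. The piecewise linear interpolations of a driver converge to it in this seminorm. Almost every path of $W$ is a driver, and Fernique's theorem gives
\begin{equation}\label{fernique}
\E\exp([W]^2/c)\le c .
\end{equation}
Throughout, $c$ is a constant that may change from line to line. All constants and all $o(1)$ terms depend only on $H$, the exponents above and the parameters $\kappa,\nu,q,m,p$ of Section \ref{sec3}. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm.

Given square matrices $\sA,N_1,\dots,N_q$ and a driver $Z$, let $\Psi(t,\tau)$ be the fundamental solution of the Young equation $dx=\sA x\,dt+\sum_iN_ix\,dZ_i$, and let $\Psi(t)=\Psi(t,0)$. It is classical that $\Psi=\sum_{k\ge0}\Psi_k$ uniformly on $[0,1]$, where
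\begin{equation}\label{dyson}
\Psi_0(t)=e^{t\sA},\qquad \Psi_k(t)=\sum_{i=1}^q\int_0^te^{(t-\tau)\sA}N_i\Psi_{k-1}(\tau)\,dZ_i(\tau).
\end{equation}
Moreover, $\Psi$ and each $\Psi_k$ depend continuously on $Z$ with respect to $[\,\cdot\,]$, see \cite{FV}.

The first lemma shows that the fluctuations of $W$ around its linear interpolation have exponential moments like those of independent variables.

\begin{lemma}\label{lem:bridge}
Let $\eta_j$ be the seminorm $[\,\cdot\,]$ of $\tau\mapsto W(j-1+\tau)-(1-\tau)W(j-1)-\tau W(j)$. For every $a>0$ there is $c(a)$ such that $\E\exp\big(a\sum_{j=1}^M\eta_j^{1/\gamma}\big)\le e^{c(a)M}$ for all $M\ge1$.
\end{lemma}

\begin{proof}
By independence of the components we may take $q=1$. For a dyadic interval $I=[t,t']$ of length $2^{-k}$ put
\[
g_I=2^{kH}\Big(W\big(\tfrac{t+t'}2\big)-\tfrac12W(t)-\tfrac12W(t')\Big).
\]
Ciesielski's theorem \cite{Cie} gives $\eta_j\le c\sup_k\max_I2^{-k(H-\gamma)}|g_I|$, where $I\subset[j-1,j]$ has length $2^{-k}$. Hence
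\[
\sum_{j=1}^M\eta_j^2\le c\sum_{k\ge0}\pi_kY_k,\qquad Y_k=\sum_{j=1}^M\ \max_{I\subset[j-1,j],\,|I|=2^{-k}}g_I^2,
\]
with probability weights $\pi_k$ proportional to $2^{-2k(H-\gamma)}$.

For fixed $k$, the $g_I$ form a stationary Gaussian sequence whose law does not depend on $k$. Its covariance at lag $l$ is a fourth difference of $|l|^{2H}$ and is therefore $O(|l|^{2H-4})$. Thus all its finite covariance matrices have norm at most some $c_0$. Any $M$ distinct members of the sequence then satisfy $\E\exp(\sum g_I^2/(4c_0))\le2^{M/2}$. There are $2^{kM}$ choices for the maximizing intervals, so $\E\exp(Y_k/(4c_0))\le2^{(k+1)M}$. By H\"older's inequality,
\[
\E\exp\Big(\sum_k\pi_kY_k/(4c_0)\Big)\le\prod_k2^{(k+1)\pi_kM}\le e^{cM}.
\]
The claim follows because $1/\gamma<2$.
\end{proof}

The next lemma is only needed for the lower bound. Fix an even function $\psi\in C_c^\infty(-\frac12,\frac12)$ with $\psi\ge0$ and $\int\psi=1$.

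\begin{lemma}\label{lem:split}
There is $\delta_0>0$ with the following property. Let $t_j$ be the centres of non-overlapping intervals of length $h$ in $[0,1]$. Then a scalar fBm can be realized as
\begin{equation}\label{split}
W^0(t)+\delta_0h^H\sum_jg_j\int_0^th^{-1}\psi\big((\tau-t_j)/h\big)\,d\tau,
\end{equation}
where the $g_j$ are independent standard normal variables, and $W^0$ is independent of them and almost surely a driver.
\end{lemma}

\begin{proof}
It suffices to show that the covariance of fBm dominates that of the second term. We can then take for $W^0$ a Gaussian process whose covariance is the difference, and its regularity follows from Kolmogorov's criterion.

After rescaling time we may assume $h=1$. The functions $\psi_j=\psi(\cdot-t_j)$ are orthogonal in the Sobolev space $H^1(\R)$. By duality, every step function $f$ satisfies
\[
\sum_j\Big(\int f\psi_j\Big)^2\le c\int\frac{|\hat f(\omega)|^2}{1+\omega^2}\,d\omega\le c\int|\hat f(\omega)|^2|\omega|^{1-2H}d\omega .
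\]
The last integral is a constant multiple of $\E(\int f\,dW_1)^2$.
\end{proof}

We use Young's estimate in Sobolev form. Write $\jb\omega=1+|\omega|$ and $\|f\|_{\pm\sigma}^2=\int\jb\omega^{\pm2\sigma}|\hat f(\omega)|^2d\omega$.

\begin{lemma}\label{lem:mult}
Let $Z$ be a scalar Lipschitz path on $[0,1]$, extended to $\R$ by its boundary values. Then $\|\dot Zf\|_{-\sigma}\le c[Z]\|f\|_\sigma$.
\end{lemma}

\begin{proof}
Let $\|f\|_\sigma=\|g\|_\sigma=1$ and $F=fg$. By the Cauchy--Schwarz inequality, $\|F\|_{L^1}\le c$ and $\|F(\cdot+\tau)-F\|_{L^1}\le c\tau^\sigma$. Put $D_j(t)=2^j(Z(t)-Z(t-2^{-j}))$, so that $|D_j|\le2^{j(1-\gamma)}[Z]$. With $\tau=2^{-j-1}$ we have $D_{j+1}-D_j=\frac12(D_{j+1}-D_{j+1}(\cdot-\tau))$. Moving the shift onto $F$ yields
\[
\Big|\int F\,(D_{j+1}-D_j)\Big|\le c\,2^{j(1-\gamma-\sigma)}[Z].
\]
These bounds are summable, $|\int FD_0|\le c[Z]$, and $D_j\to\dot Z$ boundedly almost everywhere. Thus $|\int fg\dot Z|\le c[Z]$.
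\end{proof}

\section{Setting and reduced system}\label{sec3}

We consider the Young equation
\begin{equation}\label{sys}
\begin{split}
dx(t)&=[Ax(t)+Bu(t)]\,dt+\sum_{i=1}^qN_ix(t)\,dW_i(t),\qquad x(0)=Bz,\\
y(t)&=Cx(t),\qquad t\in[0,1],
\end{split}
\end{equation}
with $A,N_i\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $C\in\R^{p\times n}$. Other initial states can be appended to the columns of $B$. Any fixed horizon reduces to $[0,1]$ by self-similarity.

Fix $\kappa\ge1$, $\nu>0$ and $q,m,p\ge1$. The class $\cS$ consists of all systems \eqref{sys}, of any dimension $n$, that satisfy
\begin{equation}\label{class}
\re(v^*Av)+\kappa^{-1}|\im(v^*Av)|\le\kappa\|v\|^2\quad(v\in\mathbb C^n),\qquad\|N_i\|\le\nu,\qquad\|B\|_F,\|C\|_F\le1 .
\end{equation}
The first condition confines the numerical range of $A$ to a sector. It holds for every symmetric negative semidefinite matrix and puts no bound on $\|A\|$. All full order systems in Sections \ref{sec4} and \ref{sec5} belong to $\cS$.

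We denote the fundamental solution of \eqref{sys} by $\Phi$. The \emph{adjoint system} has the coefficients $(A^\top,N_i^\top,C^\top,B^\top)$ and the fundamental solution $\Phi_*$. It also satisfies \eqref{class}.

A ROM of order $r$ is any system of the form \eqref{sys} with state space $\R^r$ and the same noise $W$, together with a matrix $V\in\R^{n\times r}$ that lifts its state to $\R^n$. Its coefficients are $A_r,N_{i,r},B_r,C_r$, and its fundamental solution is $\Phi_r$. We measure its quality by
\[
\cE_x^2=\E\int_0^1\|\Phi(t)B-V\Phi_r(t)B_r\|_F^2\,dt,\qquad
\cE_y^2=\E\int_0^1\|C\Phi(t)B-C_r\Phi_r(t)B_r\|_F^2\,dt .
\]
These quantities control the error for all inputs. If $u=0$, then $\E\int_0^1\|y-y_r\|^2dt\le\cE_y^2\|z\|^2$. If $z=0$, variation of constants, the Cauchy--Schwarz inequality and the stationarity of the increments of $W$ give
\[
\sup_{t\le1}\E\|y(t)-y_r(t)\|\le\cE_y\Big(\E\int_0^1\|u\|^2dt\Big)^{1/2}.
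\]
The same holds for $x-Vx_r$ with $\cE_x$ in place of $\cE_y$.

The \emph{Galerkin model} on a subspace $\cV\subset\R^n$ uses an orthonormal basis $V$ of $\cV$ and
\[
A_r=V^\top AV,\qquad N_{i,r}=V^\top N_iV,\qquad B_r=V^\top B,\qquad C_r=CV .
\]
It belongs to $\cS$ again. We write $\Pi_U$ for the orthogonal projector onto a subspace $U$, and $\Pi_U^\perp=I-\Pi_U$.

\section{Fundamental solutions and Gramians}\label{sec4}

\subsection{Expansion of fundamental solutions}

Put $\mu=\kappa+2q\nu+1$. We call a tuple $(\sA,N_1,\dots,N_q)$ of real matrices \emph{admissible} if $\|N_i\|\le\nu$ and
\[
\re(v^*\sA v)+\kappa^{-1}|\im(v^*\sA v)|\le(\mu-1)\|v\|^2\quad\text{for all complex }v.
\]
For a system in $\cS$, this holds for $\sA=hA+\sum_ib_iN_i$ whenever $0<h\le1$ and $|b_i|\le1$.

For a unit vector $v$, the number $\lambda=v^*(\mu-\sA)v$ satisfies $\kappa\re\lambda\ge1+|\im\lambda|$. It follows that $\jb\omega\le2\kappa|\lambda+\ii\omega|$, and hence
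\begin{equation}\label{res}
\|(\mu+\ii\omega-\sA)^{-1}\|\le2\kappa/\jb\omega,\qquad\omega\in\R .
\end{equation}
With $\theta=1/(4\kappa)$ we define, for $l\in\mathbb Z$,
\[
\omega_l=\operatorname{sgn}(l)\big((1+\theta)^{|l|}-1\big),\qquad R_l=\frac{\jb{\omega_l}}{2\kappa}(\mu+\ii\omega_l-\sA)^{-1}.
\]

\begin{definition}
A \emph{word of degree} $k\ge0$ is a formal product
\[
w=\nu^{-k}R_{l_k}^{a_k}N_{i_k}\cdots R_{l_1}^{a_1}N_{i_1}R_{l_0}^{a_0},\qquad l_j\in\mathbb Z,\quad a_j\in\{1,2,\dots\}.
\]
Its \emph{cost} is $|w|=\sum_{j=0}^k(|l_j|+a_j)$.
\end{definition}

Evaluated at an admissible tuple, every word has norm at most one. The coefficients in the following expansion do not depend on the matrices. This will allow us to compare a system with its Galerkin model term by term.

\begin{proposition}\label{prop:words}
There are $\alpha>0$ and $c_1\ge1$ with the following property. For every driver $Z$ there exist numbers $\chi_w$ and functions $f_w\in L^2(0,1)$ such that, for all $k\ge0$,
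\begin{equation}\label{coeff}
\sum_{\deg w=k}e^{\alpha|w|}\big(|\chi_w|+\|f_w\|_{L^2}\big)\le c_1(c_1[Z])^k,
\end{equation}
and, for every admissible tuple,
\[
\Psi_k(1)=\sum_{\deg w=k}\chi_w\,w,\qquad\Psi_k=\sum_{\deg w=k}f_w\,w\quad\text{in }L^2(0,1).
\]
\end{proposition}

\begin{proof}
First let $Z$ be Lipschitz and extend it as in Lemma \ref{lem:mult}. Put $S(t)=e^{t(\sA-\mu)}1_{\{t\ge0\}}$. By \eqref{dyson}, we have $\Psi_k(t)=e^{\mu t}Y_k(t)$ on $[0,1]$, where
\begin{equation}\label{conv}
Y_0=S,\qquad Y_k=\sum_iS*(\dot Z_iN_iY_{k-1}).
\end{equation}
The Fourier transform $\hat S$ is the resolvent in \eqref{res}. On $[\omega_l,\omega_{l+1})$ we have $|\omega-\omega_l|\le\theta\jb{\omega_l}$. The Neumann series around $\omega_l$ therefore gives $S=\sum_{l\in\mathbb Z}\sum_{a\ge1}\varphi_{l,a}R_l^a$ with
\[
\hat\varphi_{l,a}(\omega)=\Big(\frac{2\kappa}{\jb{\omega_l}}\Big)^a(\ii\omega_l-\ii\omega)^{a-1}1_{[\omega_l,\omega_{l+1})}(\omega).
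\]
Setting $2\alpha=(1-\beta)\log(1+\theta)$, we obtain
\begin{equation}\label{phi}
|\hat\varphi_{l,a}(\omega)|\le\frac{4\kappa\,2^{-a}}{\jb{\omega_l}}1_{[\omega_l,\omega_{l+1})}(\omega)\le c\,e^{-2\alpha(|l|+a)}\jb\omega^{-\beta}.
\end{equation}
Since $\beta>\sigma+\frac12>2\sigma$, any function $\varphi$ with $|\hat\varphi(\omega)|\le\jb\omega^{-\beta}$ satisfies
\[
\|\varphi\|_\sigma\le c,\qquad\|\varphi*f\|_\sigma+\|\varphi*f\|_{C_b(\R)}\le c\|f\|_{-\sigma}.
\]
We insert the series for $S$ at each of its $k+1$ occurrences in \eqref{conv}. The coefficient of the word $w$ in $\Psi_k$ is
\[
f_w(t)=e^{\mu t}\nu^k\Big(\varphi_{l_k,a_k}*\big(\dot Z_{i_k}\cdots\varphi_{l_1,a_1}*(\dot Z_{i_1}\varphi_{l_0,a_0})\big)\Big)(t).
\]
Applying Lemma \ref{lem:mult} and the convolution bound in turn, we bound $f_w$ by $c^{k+1}[Z]^ke^{-2\alpha|w|}$. This holds in $L^2(0,1)$, and for $k\ge1$ also in $C[0,1]$. The same estimates justify the termwise expansion. For $k\ge1$ we put $\chi_w=f_w(1)$.

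For $k=0$ we use $(S*S)(t)=tS(t)$. Different values of $l$ correspond to disjoint frequency intervals, so
\[
\Psi_0(1)=\frac{e^\mu}{2\pi}\sum_{l,a,a'}R_l^{a+a'}\int e^{\ii\omega}\hat\varphi_{l,a}(\omega)\hat\varphi_{l,a'}(\omega)\,d\omega .
\]
By \eqref{phi}, the integrals are at most $ce^{-2\alpha(|l|+a+a')}$ in modulus. This defines $\chi_w$ in degree zero. Since $\sum_{l,a}e^{-\alpha(|l|+a)}<\infty$, we obtain \eqref{coeff}.

Finally, the coefficients come from $k$-linear maps of the driver that obey the same bounds. The result therefore extends to all drivers by piecewise linear approximation.
\end{proof}

\begin{lemma}\label{lem:growth}
For every admissible tuple, every driver and $0\le\tau\le t\le1$,
\[
\|\Psi(t,\tau)\|\le\exp\big(c(1+[Z]^{1/\gamma})\big).
\]
\end{lemma}

\begin{proof}
Split $[\tau,t]$ into $\lceil1+(2c_1[Z])^{1/\gamma}\rceil$ equal pieces and rescale each of them to unit length. The rescaled tuples are admissible, and the rescaled drivers have seminorm at most $1/(2c_1)$. By Proposition \ref{prop:words}, each piece contributes a factor of norm at most $2c_1$.
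\end{proof}

From now on, $L$ is a parameter larger than a suitable constant $L_0$, and we write
\[
\varepsilon=e^{-L},\qquad a\lesssim b\ \text{ if }\ a\le e^{cL/\log L}\,b .
\]
The hidden factor is $\varepsilon^{-o(1)}$ as $L\to\infty$. It depends neither on $n$ nor on $\|A\|$.

\begin{lemma}\label{lem:hyper}
Let $\mathcal L$ be a linear map from $C([0,1];\R^{n\times n})$ to a Euclidean space with $\|\mathcal L\Psi\|\le\sup_t\|\Psi(t)\|$. Then
\[
\|\mathcal L\Phi\|_{L^4(\Omega)}\lesssim\|\mathcal L\Phi\|_{L^2(\Omega)}+\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $\Phi_k$ be the terms \eqref{dyson} of $\Phi$. For $z\in\mathbb C$, the fundamental solution with driver $zW$ is $\sum_kz^k\Phi_k$. Lemma \ref{lem:growth} and Cauchy's estimate on the circle $|z|=k^\gamma/[W]$ give $\sup_t\|\Phi_k(t)\|\le c^kk^{-\gamma k}[W]^k$ for $k\ge1$. By \eqref{fernique},
\[
\|\mathcal L\Phi_k\|_{L^4}\le c^kk^{-(\gamma-1/2)k}.
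\]
Hence there is $D\le cL/\log L$ such that $F=\sum_{k\le D}\mathcal L\Phi_k$ satisfies $\|\mathcal L\Phi-F\|_{L^4}\le\varepsilon$.

By piecewise linear approximation, each coordinate of $F$ is a limit in probability of Gaussian polynomials of degree at most $D$. Such a limit lies in the sum of the Wiener chaoses of order at most $D$, where the $L^4$ norm is at most $3^{D/2}$ times the $L^2$ norm \cite[Chapters 5 and 6]{Jan}. Minkowski's inequality transfers this bound to the vector $F$. Thus $\|\mathcal L\Phi\|_{L^4}\le3^{D/2}(\|\mathcal L\Phi\|_{L^2}+\varepsilon)+\varepsilon$.
\end{proof}

The weak semigroup property $\Phi(t,\tau)\overset d=\Phi(t-\tau)$ was proved in \cite[Lemma 4.2]{JR}. The usual time reversal gives its adjoint version.

\begin{lemma}\label{lem:reverse}
For fixed $0\le\tau\le t\le1$, we have $\Phi(t,\tau)^\top\overset d=\Phi_*(t-\tau)$.
\end{lemma}

\begin{proof}
The map $s\mapsto\Phi(t,t-s)^\top$ is the fundamental solution of the adjoint system with driver $s\mapsto W(t)-W(t-s)$. This follows by differentiation for Lipschitz drivers and by continuity in general. The reversed driver is an fBm on $[0,t]$.
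\end{proof}

\subsection{Exact and empirical Gramians}

The exact Gramians of \cite{JR} are
\[
P=\E\int_0^1\Phi(t)BB^\top\Phi(t)^\top dt,\qquad Q=\E\int_0^1\Phi(t)^\top C^\top C\Phi(t)\,dt .
\]
By Lemma \ref{lem:reverse}, $Q$ is the Gramian $P$ of the adjoint system. Let $s_i=i/\cN$, and let $\Phi^{(j)}$ and $\Phi_*^{(j)}$, $1\le j\le\cN_s$, be independent copies of $\Phi$ and $\Phi_*$. The empirical Gramians are
\begin{equation}\label{emp}
\begin{split}
\bar P&=\frac1{\cN\cN_s}\sum_{i=1}^{\cN}\sum_{j=1}^{\cN_s}\Phi^{(j)}(s_i)BB^\top\Phi^{(j)}(s_i)^\top,\\
\bar Q&=\frac1{\cN\cN_s}\sum_{i=1}^{\cN}\sum_{j=1}^{\cN_s}\Phi_*^{(j)}(s_i)C^\top C\,\Phi_*^{(j)}(s_i)^\top .
\end{split}
\end{equation}
A \emph{snapshot} is a column of some $\Phi^{(j)}(s_i)B$ or $\Phi_*^{(j)}(s_i)C^\top$, so there are $(m+p)\cN\cN_s$ snapshots. The matrix $\bar P$ is the one proposed in \cite{JR}. The matrix $\bar Q$ has the same mean as its counterpart there, but it requires only $p$ vector equations per sample.

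We put $P^{\cN}=\E\bar P$ and $Q^{\cN}=\E\bar Q$. Eigenvalues $\lambda_j(\cdot)$ are arranged in decreasing order and are set to zero for $j>n$.

\subsubsection{Dominant subspaces}

Truncating \eqref{dyson} directly does not reveal the role of $H$. Already for $A=0$ and $N_1=1$, the $k$th term is $W_1(1)^k/k!$, whose $L^2$ norm is $k^{-(1/2+o(1))k}$ for every $H$. This size comes from rare paths with large slopes. We therefore make the local slopes part of the drift. The remaining expansion decays like $k^{-Hk}$, and only a negligible number of slope patterns has to be distinguished.

\begin{proposition}\label{prop:width}
For every sufficiently large integer $K$ and every $t\in(0,1]$, there is a subspace $U_t\subset\R^n$ with
\begin{align*}
\dim U_t&\le\exp(2K\log\log K+cK),\\
\E\|\Pi_{U_t}^\perp\Phi(t)B\|_F^2&\le\exp(-2HK\log K+cK\log\log K).
\end{align*}
\end{proposition}

\begin{proof}
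The matrix $\Phi(t)$ has the law of the time-one fundamental solution for $(tA,t^HN_i)$, and these coefficients satisfy \eqref{class}. We may thus assume $t=1$.

\emph{Step 1: removing the slopes.} Let $M=\lfloor K/\log K\rfloor$ and $h=1/M$. For $1\le j\le M$ and $\tau\in[0,1]$, put
\[
W^{[j]}(\tau)=W((j-1+\tau)h)-W((j-1)h),\qquad Z^{[j]}(\tau)=W^{[j]}(\tau)-\tau b_j,
\]
where $b_j$ is a point of $h\mathbb Z^q$ closest to $W^{[j]}(1)$. By self-similarity, $[Z^{[j]}]\le h^H(\eta_j+1)$, where $(\eta_j)$ has the joint law in Lemma \ref{lem:bridge}.

Let $\Omega_0$ be the event that $[W^{[j]}]\le1$ for all $j$. By \eqref{fernique}, $\mathbb P(\Omega_0^c)\le cM\exp(-M^{2H}/c)$. Since $2H>1$, Lemma \ref{lem:growth} and the Cauchy--Schwarz inequality give $\E[\|\Phi(1)\|^21_{\Omega_0^c}]\le K^{-2K}$ for large $K$.

From now on we work on $\Omega_0$. There, $b_j\in[-1,1]^q$ and $[Z^{[j]}]\le2$. Moreover,
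\[
\Phi(1)=\Psi^{[M]}(1)\cdots\Psi^{[1]}(1),
\]
where $\Psi^{[j]}$ has the driver $Z^{[j]}$ and the admissible tuple with drift $hA+\sum_i(b_j)_iN_i$.

\emph{Step 2: truncating the degree.} Replace every $Z^{[j]}$ by $zZ^{[j]}$ and keep the drifts fixed. The product becomes an entire function $\sum_kz^kF_k$ with
\[
F_k=\sum_{k_1+\dots+k_M=k}\Psi^{[M]}_{k_M}(1)\cdots\Psi^{[1]}_{k_1}(1).
\]
On the circle $|z|=M^H$, Lemma \ref{lem:growth} bounds this function by $\Xi=\exp\big(c\sum_j(1+\eta_j^{1/\gamma})\big)$. Lemma \ref{lem:bridge} gives $\E\Xi^2\le e^{cM}$. By Cauchy's estimate,
\[
\Big\|\sum_{k>K}F_k\Big\|\le M^{-HK}\,\Xi\le\exp(-HK\log K+cK\log\log K)\,\Xi .
\]

\emph{Step 3: truncating the cost.} We apply Proposition \ref{prop:words} to each factor of $F_0,\dots,F_K$. This writes $\sum_{k\le K}F_k$ as a series of products $w_M\cdots w_1$ of total degree at most $K$, where $w_j$ is evaluated at the $j$th tuple. There are at most $2^{K+M}$ sequences $(k_j)$ of degrees. Let $J=\lceil\alpha^{-1}K\log K\rceil$. By \eqref{coeff}, the products of total cost larger than $J$ contribute at most
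\[
e^{-\alpha J}\,2^{K+M}c_1^M(2c_1)^K\le\exp(-K\log K+cK)
\]
in norm.

Let $U_1$ be spanned by the real and imaginary parts of the columns of $w_M\cdots w_1B$. Here we take all products of total degree at most $K$ and total cost at most $J$, and all slopes $b_1,\dots,b_M\in h\mathbb Z^q\cap[-1,1]^q$. This subspace is deterministic, and the three steps give the error bound.

\emph{Step 4: counting.} There are $(2M+1)^{qM}\le e^{cK}$ slope sequences. The degrees, the noise indices and the signs of the indices $l$ can be chosen in at most $e^{cK}$ ways. It remains to choose at most $K+M$ pairs $(|l|,a)$ with total sum at most $J$. The number of such choices is at most
\[
\binom{J+2(K+M)}{2(K+M)}\le(c\log K)^{2(K+M)}\le\exp(2K\log\log K+cK).\qedhere
\]
\end{proof}

\subsubsection{Learning dominant subspaces from samples}

We use the matrix Chernoff inequality \cite{Tro} in the following form. Let $X_j$ be independent positive semidefinite $d\times d$ matrices with $\|X_j\|\le R$ and $\sum_j\E X_j\succeq aI$. Then $\sum_jX_j\succeq\frac a2I$ with probability at least $1-de^{-a/(8R)}$.

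\begin{proposition}\label{prop:sample}
There is a constant $c_2$ such that the following holds for all integers $\cN,\rho\ge1$, all $\delta\in(0,1)$ and all $L\ge L_0$. Suppose that
\begin{equation}\label{Ns}
\cN_s\ge e^{c_2L/\log L}\,\rho\log(2\rho/\delta).
\end{equation}
Let $\bar U$ be spanned by $\min\{\rho,n\}$ leading eigenvectors of $\bar P$. Then, with probability at least $1-\delta$,
\[
\tr(\Pi_{\bar U}^\perp P^{\cN})\le\frac{50}\delta\Big(\rho\varepsilon^2+\sum_{j>\rho}\lambda_j(P^{\cN})\Big).
\]
The same holds for $\bar Q$ and $Q^{\cN}$.
\end{proposition}

\begin{proof}
Write $G=P^{\cN}$. Let $U_0$ be spanned by those of the $\rho$ leading eigenvectors of $G$ whose eigenvalue is at least $\varepsilon^2$. Then
\[
\tau^2:=\tr(\Pi_{U_0}^\perp G)\le\rho\varepsilon^2+\sum_{j>\rho}\lambda_j(G).
\]
The matrix $\bar P$ is the average of $\cN_s$ independent copies of $X=\cN^{-1}\sum_i\Phi(s_i)BB^\top\Phi(s_i)^\top$. For a unit vector $v\in U_0$, we apply Lemma \ref{lem:hyper} to $\mathcal L\Psi=(\cN^{-1/2}B^\top\Psi(s_i)^\top v)_i$. Since $v^\top Gv\ge\varepsilon^2$, this yields
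\[
\big(\E(v^\top Xv)^2\big)^{1/2}\le\eta\,v^\top Gv\qquad(v\in U_0)
\]
with a constant $\eta\lesssim1$.

Let $\tilde X$ represent the quadratic form $X$ on $U_0$ in a $G$-orthonormal basis. Then $\E\tilde X=I$ and $\E\tr\tilde X\le\rho$. We set $\tilde X$ to zero on the event $\{\tr\tilde X>4\eta^2\rho\}$, which has probability at most $1/(4\eta^2)$. By the Cauchy--Schwarz inequality, the truncated matrix has mean at least $\frac12I$. The Chernoff inequality now gives
\begin{equation}\label{lowertail}
v^\top\bar Pv\ge\tfrac14v^\top Gv\qquad\text{for all }v\in U_0,
\end{equation}
except with probability $\rho\exp(-\cN_s/(64\eta^2\rho))$. By \eqref{Ns}, this is at most $\delta/2$. By Markov's inequality, we also have $\bar\tau^2:=\tr(\Pi_{U_0}^\perp\bar P)\le2\tau^2/\delta$, except with probability $\delta/2$.

The optimality of $\bar U$ for $\bar P$ implies $\|\bar P^{1/2}\Pi_{\bar U}^\perp\|_F\le\bar\tau$. Together with \eqref{lowertail}, we find
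\[
\|G^{1/2}\Pi_{\bar U}^\perp\|_F\le\tau+\|G^{1/2}\Pi_{U_0}\Pi_{\bar U}^\perp\|_F\le\tau+2\|\bar P^{1/2}\Pi_{U_0}\Pi_{\bar U}^\perp\|_F\le\tau+4\bar\tau .
\]
Since $(1+4\sqrt2)^2<50$, the claim follows. For $\bar Q$ we use the adjoint system.
\end{proof}

The bound contains no term of order $\cN_s^{-1/2}$. Once \eqref{Ns} holds, the learned subspace is as good as the best one, up to a factor and the term $\rho\varepsilon^2$.

\section{Model reduction based on empirical Gramians}\label{sec5}

\subsection{The reduced model}

Snapshots describe the state only at grid times, whereas a stiff system has dynamics on much shorter time scales. The following enrichment supplies this information. Let
\[
\cN=\lceil e^{\sqrt L}\rceil,\qquad h=1/\cN .
\]
We call a word \emph{short} if its degree is at most $4\sqrt L$ and its cost is at most $2L/\alpha$. For a subspace $U\subset\R^n$, let $\cK(U)$ be spanned by $U$ and by the real and imaginary parts of all vectors $wv$ and $w^\top v$. Here $v\in U$, and $w$ is a short word evaluated at $(hA,N_1,\dots,N_q)$.

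Computing these vectors requires shifted linear solves with $A$ and $A^\top$ and multiplications by $N_i$ and $N_i^\top$. There are at most $(cL^2)^{4\sqrt L+1}$ short words, so
\begin{equation}\label{dimK}
\dim\cK(U)\le e^{c\sqrt L\log L}\dim U\lesssim\dim U .
\end{equation}
The transpose of a word is the reversed word evaluated at the transposed tuple. Hence the system and its adjoint define the same operation $\cK$.

\begin{definition}\label{def:rom}
Let $L\ge L_0$, $\rho\ge1$ and $\delta\in(0,1)$. The \emph{enriched empirical model} is constructed as follows.
\begin{itemize}
\item[($i$)] Form $\bar P$ and $\bar Q$ in \eqref{emp} with $\cN=\lceil e^{\sqrt L}\rceil$ and with the smallest $\cN_s$ that satisfies \eqref{Ns}.
\item[($ii$)] Let $U$ be spanned by $\min\{\rho,n\}$ leading eigenvectors of each of $\bar P$ and $\bar Q$, and by the columns of $B$ and $C^\top$.
\item[($iii$)] Take the Galerkin model on $\cK(\cK(U))$.
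\end{itemize}
\end{definition}

The errors of this model are evaluated with a noise that is independent of the samples. Thus $\cE_x$ and $\cE_y$ are functions of the samples.

\begin{lemma}\label{lem:match}
Let $\cV\supset\cK(U)$, let $w$ be a short word evaluated at $(hA,N_i)$, and let $w_r$ be its value at the tuple $(hA_r,N_{i,r})$ of the Galerkin model on $\cV$. Then
\[
(w-Vw_rV^\top)\Pi_U=0=\Pi_U(w-Vw_rV^\top).
\]
\end{lemma}

\begin{proof}
For $v\in U$, the vector $wv$ arises from $v$ by steps of the form $x\mapsto x'=(\mu+\ii\omega_l-hA)^{-1}Yx$, where $Y$ is a scalar multiple of $I$ or of some $N_i$. Every intermediate vector is $v$ or a short word applied to $v$. It therefore lies in the complexification of $\cV$. Multiplying $(\mu+\ii\omega_l-hA)x'=Yx$ by $V^\top$ gives
\[
(\mu+\ii\omega_l-hA_r)V^\top x'=(V^\top YV)V^\top x .
\]
By induction, $V^\top wv=w_rV^\top v$, which is the first identity. The second follows from the same argument for the adjoint system.
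\end{proof}

\subsection{Error bounds}

\begin{proposition}\label{prop:rom}
Let $\Delta\ge\varepsilon$. Suppose that a deterministic subspace $U$ contains the columns of $B$ and $C^\top$ and satisfies
\[
\tr(\Pi_U^\perp P^{\cN})\le\Delta^2,\qquad\tr(\Pi_U^\perp Q^{\cN})\le\Delta^2 .
\]
Then the Galerkin model on $\cK(\cK(U))$ has $\cE_x\lesssim\Delta$ and $\cE_y\lesssim\Delta^2$.
\end{proposition}

\begin{proof}
We first consider the Galerkin model on an arbitrary subspace $\cV\supset\cK(U)$. Put
\[
\tilde\Phi(t,\tau)=V\Phi_r(t,\tau)V^\top,\qquad D(t)=\big(\Phi(t)-\tilde\Phi(t,0)\big)B .
\]
By Lemma \ref{lem:growth}, all values of $\Phi$ and $\tilde\Phi$ have norm at most $\Gamma=\exp(c(1+[W]^{1/\gamma}))$. By \eqref{fernique}, we can choose $c_3$ so that the event $\Omega_1=\{[W]\le c_3\sqrt L\}$ satisfies $\|\Gamma1_{\Omega_1^c}\|_{L^2}\le c\varepsilon^2$. Hence $\Omega_1^c$ contributes at most $c\varepsilon^2$ to $\cE_x$ and to $\cE_y$. On $\Omega_1$ we have $\Gamma\le\exp(cL^{1/(2\gamma)})\lesssim1$. Note also that $\cN\lesssim1$. All pathwise bounds below are stated on $\Omega_1$.

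\emph{Step 1: local errors.} For $t\in[s_i,s_{i+1}]$ let $E_i(t)=\Phi(t,s_i)-\tilde\Phi(t,s_i)$, and let $E_i=E_i(s_{i+1})$. After rescaling this interval to unit length, the driver $Z$ satisfies $c_1[Z]\le c_1c_3h^\gamma\sqrt L\le e^{-\sqrt L/2}$.

We expand both fundamental solutions by Proposition \ref{prop:words}. They have the same coefficients. By Lemma \ref{lem:match}, the short words cancel after multiplication by $\Pi_U$ from either side. By \eqref{coeff}, the coefficients of the other words have total size at most
\[
\sum_{k>4\sqrt L}c_1e^{-k\sqrt L/2}+e^{-2L}\sum_{k\ge0}c_1e^{-k\sqrt L/2}\le c\varepsilon^2 .
\]
Consequently, with $L^2$ norms taken over $[s_i,s_{i+1}]$,
\begin{equation}\label{local}
\|E_i\Pi_U\|+\|\Pi_UE_i\|+\|E_i(\cdot)\Pi_U\|_{L^2}+\|\Pi_UE_i(\cdot)\|_{L^2}\le c\varepsilon^2 .
\end{equation}

\emph{Step 2: the state error.} Let $X_i=\Phi(s_i)B$ and $\Theta=\varepsilon+\sum_{i=0}^{\cN}\|\Pi_U^\perp X_i\|_F$. We have $\Pi_U^\perp X_0=0$ and $\sum_{i\ge1}\E\|\Pi_U^\perp X_i\|_F^2\le\cN\Delta^2$. Lemma \ref{lem:hyper} therefore gives
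\begin{equation}\label{Theta}
\|\Theta\|_{L^4(\Omega)}\lesssim\Delta .
\end{equation}
For $t\in[s_j,s_{j+1}]$, a telescoping sum shows that
\[
D(t)=\sum_{i<j}\tilde\Phi(t,s_{i+1})E_iX_i+E_j(t)X_j .
\]
We split each $X_i$ into $\Pi_UX_i+\Pi_U^\perp X_i$ and use \eqref{local}. This yields
\begin{equation}\label{state}
\max_j\|D(s_j)\|_F+\Big(\int_0^1\|D(t)\|_F^2\,dt\Big)^{1/2}\lesssim\Theta .
\end{equation}
Thus $\cE_x\lesssim\Delta$ for every $\cV\supset\cK(U)$.

\emph{Step 3: the adjoint state.} Put $U'=\cK(U)$. We apply Step 2 to the adjoint system with $\cV=U'$. Its reduced state takes values in $U'$, so
\[
\E\int_0^1\|\Pi_{U'}^\perp\Phi_*(t)C^\top\|_F^2\,dt\lesssim\Delta^2 .
\]
Let $\zeta(t,\tau)=\|C\Phi(t,\tau)\Pi_{U'}^\perp\|_F$. Lemmas \ref{lem:reverse} and \ref{lem:hyper}, applied for each fixed $t$, give
\begin{equation}\label{zeta}
\int_\tau^1\|\zeta(t,\tau)\|_{L^4(\Omega)}^2\,dt\lesssim\Delta^2,\qquad0\le\tau\le1 .
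\end{equation}

\emph{Step 4: the output error.} Now let $\cV=\cK(U')$. Then \eqref{state} holds, and \eqref{local} holds with $U'$ in place of $U$. In particular, $\|E_i-\Pi_{U'}^\perp E_i\Pi_{U'}^\perp\|\le c\varepsilon^2$.

Put $\tilde X_i=\tilde\Phi(s_i,0)B$, so that $\tilde X_0=B$. Telescoping in the opposite order gives, for $t\in[s_j,s_{j+1}]$,
\[
CD(t)=\sum_{i<j}C\Phi(t,s_{i+1})E_i\tilde X_i+CE_j(t)\tilde X_j .
\]
By \eqref{state}, we have $\|\Pi_{U'}^\perp\tilde X_i\|_F\le\|\Pi_U^\perp X_i\|_F+\|D(s_i)\|_F\lesssim\Theta$. Hence
\[
\|C\Phi(t,s_{i+1})E_i\tilde X_i\|_F\lesssim\zeta(t,s_{i+1})\,\Theta+\varepsilon^2 .
\]
Since $C=C\Pi_{U'}$, the last term $CE_j(t)\tilde X_j$ has norm $\lesssim\varepsilon^2$ in $L^2(s_j,s_{j+1})$. H\"older's inequality with \eqref{Theta} and \eqref{zeta} now gives $\cE_y\lesssim\Delta^2$.
\end{proof}

The fourth moments in Step 4 take the place of the independence of past and future, which fails for fBm. Combining the proposition with the sampling result gives a bound for each individual system.

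\begin{theorem}\label{thm:oracle}
Let $H\in(1/2,1)$ and consider a system in $\cS$. The enriched empirical model with parameters $L,\rho,\delta$ has order $\lesssim\rho$ and uses $\lesssim\rho\log(2\rho/\delta)$ snapshots. With probability at least $1-2\delta$,
\[
\cE_x^2+\cE_y\le\frac{e^{cL/\log L}}\delta\Big(\rho e^{-2L}+\sum_{j>\rho}\lambda_j(P^{\cN})+\sum_{j>\rho}\lambda_j(Q^{\cN})\Big).
\]
\end{theorem}

\begin{proof}
The counts follow from \eqref{Ns}, \eqref{dimK} and $\cN\lesssim1$. Let $\Delta^2$ be $50/\delta$ times the expression in parentheses. By Proposition \ref{prop:sample}, the space $U$ of Definition \ref{def:rom} satisfies the assumptions of Proposition \ref{prop:rom} with probability at least $1-2\delta$. We apply that proposition for each such realization of the samples.
\end{proof}

Proposition \ref{prop:width} turns this into a rate that is uniform over the class.

\begin{theorem}\label{thm:upper}
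Let $H\in(1/2,1)$ and let $\Lambda$ be given by \eqref{Lambda}. For every sufficiently large $r$ there are parameters $L,\rho,\delta$, the same for all systems in $\cS$, with the following properties. The enriched empirical model has order at most $r$ and uses at most $r$ snapshots. With probability at least $1-1/r$, it satisfies
\[
\cE_x\le e^{-(H/2-o(1))\Lambda(r)},\qquad\cE_y\le e^{-(H-o(1))\Lambda(r)} .
\]
The $o(1)$ terms tend to zero as $r\to\infty$, uniformly over $\cS$.
\end{theorem}

\begin{proof}
With a constant $c_4$ to be fixed, set
\[
K=\Big\lfloor\frac{\log r}{2\log\log\log r+c_4}\Big\rfloor,\qquad L=HK\log K,\qquad\delta=\frac1{2r}.
\]
Then $L=(H/2+o(1))\Lambda(r)$, $L/\log L\le cK$ and $K\log\log K\le\log r$.

Let $\rho$ be $\cN$ times the dimension bound of Proposition \ref{prop:width}, rounded up. The space $U_{s_1}+\dots+U_{s_{\cN}}$ has dimension at most $\rho$. Hence
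\[
\sum_{j>\rho}\lambda_j(P^{\cN})\le\frac1{\cN}\sum_{i=1}^{\cN}\E\|\Pi_{U_{s_i}}^\perp\Phi(s_i)B\|_F^2\le r^ce^{-2L}.
\]
The adjoint system gives the same bound for $Q^{\cN}$.

For large $r$ we have $\log(2\rho/\delta)\le e^K$. The order and the number of snapshots are then at most $\exp(2K\log\log K+c'K)$, with a constant $c'$ that does not depend on $c_4$. For $c_4=c'$, this is at most $r$. Theorem \ref{thm:oracle} now yields $\cE_x^2+\cE_y\le r^ce^{-2L}$ with probability at least $1-1/r$. Since $\log r=o(\Lambda(r))$, the proof is complete.
\end{proof}

\section{Optimality and examples}\label{sec6}

\subsection{A system that is hard to reduce}

We construct a system that records a string of $k$ letters in its first $k$ interactions with the noise and reads it backwards in the next $k$. The letters are decay rates. To keep them distinguishable, we use geometrically spaced nodes as in Newman's rational approximation \cite{New}.

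\begin{lemma}\label{lem:vand}
For an integer $d$, let $\ell=\lceil e^{2d}\rceil$ and
\[
z_j=\frac{3-e^{-j/d}}{3+e^{-j/d}},\qquad1\le j\le d^2 .
\]
If $d$ is sufficiently large, the matrix $\mathcal G=(z_j^a)_{1\le a\le\ell,\,1\le j\le d^2}$ satisfies $\|\mathcal Gv\|\ge e^{-6d}\|v\|$ for all $v\in\R^{d^2}$.
\end{lemma}

\begin{proof}
We have $\frac12\le z_j\le\exp(-\frac23e^{-d})$. Put $\xi_a=\sum_jv_jz_j^a$ for $a\ge1$. For fixed $j$, consider the Blaschke product
\[
b(z)=\prod_{l\ne j}\frac{z-z_l}{1-z_lz}=\sum_{a\ge0}b_az^a .
\]
Then $\sum_ab_a^2=1$ and $\sum_ab_a\xi_{a+1}=v_jz_jb(z_j)$. Moreover,
\[
|b(z_j)|=\prod_{l\ne j}\tanh\frac{|j-l|}{2d}\ge\exp\Big(4d\int_0^\infty\log\tanh x\,dx\Big)=e^{-\pi^2d/2}\ge e^{-5d}.
\]
Thus $|v_j|\le2e^{5d}\|\xi\|_{\ell^2}$, and hence $\|\xi\|_{\ell^2}\ge e^{-5d}\|v\|/(2d)$. On the other hand,
\[
\sum_{a>\ell}\xi_a^2\le d^2e^d\exp(-\tfrac43e^d)\|v\|^2 .
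\]
Subtracting this tail proves the claim for large $d$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $H\in(1/2,1)$. For every sufficiently large $r$ there is a system in $\cS$ with diagonal $A\preceq0$ and with only one active noise, input and output, such that
\[
\lambda_{r+1}(P)\ge e^{-(H+o(1))\Lambda(r)}
\]
and every ROM of order at most $r$ satisfies
\[
\cE_x\ge e^{-(H/2+o(1))\Lambda(r)},\qquad\cE_y\ge e^{-(H+o(1))\Lambda(r)} .
\]
No condition is imposed on the coefficients of the ROM.
\end{theorem}

\begin{proof}
\emph{Step 1: the system.} Let $k$ be large and $d=\lfloor\log k/\log\log k\rfloor$. Take $\ell$ and $z_j$ from Lemma \ref{lem:vand}, and put $h=1/(4k\ell)$.

Let $\mathbf j$ run over the strings with letters in $\{1,\dots,d^2\}$, and let $|\mathbf j|$ be the length of $\mathbf j$. The state space has the orthonormal basis consisting of $e_{\mathbf j}$ for $0\le|\mathbf j|\le k$ and $e'_{\mathbf j}$ for $0\le|\mathbf j|<k$. For $|\mathbf j|=k$ we set $e'_{\mathbf j}=e_{\mathbf j}$ and call this vector a \emph{leaf}.

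The matrix $A$ is diagonal. On $e_{\mathbf j}$ and $e'_{\mathbf j}$ its eigenvalue is $h^{-1}\log z_l$ if $\mathbf j$ ends with the letter $l$, and $0$ if $\mathbf j$ is empty. For $|\mathbf j|<k$ we define
\[
N_1e_{\mathbf j}=\frac\nu d\sum_{l=1}^{d^2}e_{\mathbf jl},\qquad N_1e'_{\mathbf jl}=\frac\nu d\,e'_{\mathbf j},\qquad N_1e'_\emptyset=0 .
\]
Assign the level $|\mathbf j|$ to $e_{\mathbf j}$ and the level $2k-|\mathbf j|$ to $e'_{\mathbf j}$. Then $N_1$ raises the level by one, and each of its blocks has norm $\nu$. Thus $\|N_1\|=\nu$.

We take $N_i=0$ for $i>1$, $B=e_\emptyset$ and $C=(e'_\emptyset)^\top$. Further inputs and outputs are set to zero and can be ignored. The system belongs to $\cS$.

\emph{Step 2: Gaussian coefficients of the state.} Fix $t_*\in[\frac14,\frac34]$. We realize $W_1$ as in \eqref{split} with the centres $t_j=t_*+(j-\frac12)h$, $-k\ell<j\le k\ell$. We condition on $W^0,W_2,\dots,W_q$ and write $\E_g$ for the remaining expectation. For $\mathbf a\in\{1,\dots,\ell\}^k$ define
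\[
g^-_{\mathbf a}=\prod_{i=1}^kg_{1-(a_i+\dots+a_k)},\qquad g^+_{\mathbf a}=\prod_{i=1}^kg_{a_i+\dots+a_k}.
\]
These are two orthonormal families. The first depends on $g^-=(g_j)_{j\le0}$ and the second on $g^+=(g_j)_{j>0}$. Both are orthogonal to all polynomials of degree less than $k$.

For a leaf $e_{\mathbf j}$, only the $k$th term of \eqref{dyson} contributes to $e_{\mathbf j}^\top\Phi(t_*)B$. This entry is therefore a polynomial of degree at most $k$ in $g^-$, and its part of degree $k$ does not involve $W^0$. Its inner product with $g^-_{\mathbf a}$ equals its coefficient at this monomial. Since the functions $\psi((\cdot-t_j)/h)$ have disjoint supports, we obtain
\[
\mathcal F_{\mathbf a\mathbf j}:=\E_g\big[g^-_{\mathbf a}\,e_{\mathbf j}^\top\Phi(t_*)B\big]=\Big(\frac{\delta_0\nu h^H}d\Big)^kD_{\mathbf j}\prod_{i=1}^kz_{j_i}^{a_i},
\]
where, with $\tau_{k+1}=-\frac12$,
\[
D_{\mathbf j}=\int_{\R^k}\prod_{i=1}^k\psi(\tau_i)\,z_{j_i}^{\tau_{i+1}-\tau_i}\,d\tau_1\cdots d\tau_k .
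\]
As $\psi$ is an even probability density, Jensen's inequality gives $D_{\mathbf j}\ge z_{j_k}^{-1/2}\ge1$. Thus $\mathcal F$ is a scalar multiple of $\mathcal G^{\otimes k}\operatorname{diag}(D_{\mathbf j})$, and Lemma \ref{lem:vand} yields
\begin{equation}\label{smin}
\|\mathcal Fv\|\ge\varsigma\|v\|,\qquad\varsigma=\Big(\frac{\delta_0\nu h^He^{-6d}}d\Big)^k=e^{-(H+o(1))k\log k}.
\end{equation}

\emph{Step 3: the Gramian and the state error.} Let $v$ lie in the span of the $d^{2k}$ leaves. Bessel's inequality and \eqref{smin} give $\E(v^\top\Phi(t_*)B)^2\ge\varsigma^2\|v\|^2$. Integrating over $t_*\in[\frac14,\frac34]$, we get $v^\top Pv\ge\varsigma^2\|v\|^2/2$. A ROM of order at most $r$ has its lifted state in a fixed subspace of dimension at most $r$. For $r<d^{2k}$, this implies
\[
\cE_x^2\ge\lambda_{r+1}(P)\ge\varsigma^2/2 .
\]

\emph{Step 4: the output error.} Let $t_*=\frac12$ and $t\in[\frac34,1]$. Summing over all basis vectors $e$, we have
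\[
C\Phi(t)B=\sum_e\big(C\Phi(t,t_*)e\big)\big(e^\top\Phi(t_*)B\big).
\]
If $e$ has level $l$, the first factor is a polynomial of degree at most $2k-l$ in $g^+$. The second is a polynomial of degree at most $l$ in $g^-$. Hence only the leaves contribute to the inner product with $g^+_{\mathbf a'}g^-_{\mathbf a}$.

The levels $k,\dots,2k$ mirror the levels $k,\dots,0$, the function $\psi$ is even, and $Ae'_\emptyset=0$. The computation of Step 2, reflected at $t_*$, therefore gives $\E_g[g^+_{\mathbf a'}\,C\Phi(t,t_*)e_{\mathbf j}]=\mathcal F_{\mathbf a'\mathbf j}$ for every leaf. Consequently,
\[
\Big(\E_g\big[g^+_{\mathbf a'}g^-_{\mathbf a}\,C\Phi(t)B\big]\Big)_{\mathbf a',\mathbf a}=\mathcal F\mathcal F^\top .
\]
By \eqref{smin}, this matrix has $d^{2k}$ singular values that are at least $\varsigma^2$.

For a ROM, we have $C_r\Phi_r(t)B_r=\big(C_r\Phi_r(t,t_*)\big)\big(\Phi_r(t_*)B_r\big)$. This is a sum of at most $r$ products of a function of $g^+$ and a function of $g^-$. These functions are square integrable by Lemma \ref{lem:growth}, because every tuple is admissible for some $\kappa$ and $\nu$. The corresponding matrix of inner products thus has rank at most $r$. If $r<d^{2k}$, Bessel's inequality and the Eckart--Young theorem give
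\[
\E_g|C\Phi(t)B-C_r\Phi_r(t)B_r|^2\ge\varsigma^4 .
\]
Taking expectations and integrating over $t\in[\frac34,1]$, we obtain $\cE_y\ge\varsigma^2/2$.

\emph{Step 5: the choice of $k$.} We have $\log d^{2k}=(2+o(1))k\log\log k$. We can therefore achieve $d^{2k}>r$ with $k=(1+o(1))\log r/(2\log\log\log r)$. For this choice, $\varsigma=e^{-(H/2+o(1))\Lambda(r)}$, and Steps 3 and 4 give the theorem.
\end{proof}

\begin{corollary}\label{cor}
Let $H\in(1/2,1)$, and let the infima below run over all ROMs of order at most $r$. As $r\to\infty$,
\[
\sup_{\cS}\inf\cE_x=e^{-(H/2+o(1))\Lambda(r)},\qquad\sup_{\cS}\inf\cE_y=e^{-(H+o(1))\Lambda(r)}.
\]
Moreover, both $\sup_{\cS}\lambda_{r}(P)$ and $\sup_{\cS}\lambda_{r}(Q)$ are of the form $e^{-(H+o(1))\Lambda(r)}$.
\end{corollary}

\begin{proof}
Combine Theorems \ref{thm:upper} and \ref{thm:lower} with $\lambda_{r+1}(P)\le\cE_x^2$ and $\Lambda(r+1)\sim\Lambda(r)$. For $Q$, pass to the adjoint systems by Lemma \ref{lem:reverse}.
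\end{proof}

The leading constants depend on $H$ alone. The sector, the noise intensity and the numbers of noises, inputs and outputs affect only the $o(1)$ terms.

\subsection{Heat and wave equations}

Consider a uniformly elliptic second order operator in divergence form, with bounded measurable coefficients and Dirichlet boundary conditions. Let the noises act by multiplication with bounded functions, and let the inputs, initial states and outputs be given by finitely many $L^2$ functions. Every conforming Galerkin discretization, written in an $L^2$-orthonormal basis, satisfies \eqref{class} after normalizing $B$ and $C$. The parameters $\kappa$ and $\nu$ do not depend on the discretization. Theorem \ref{thm:upper} thus gives superalgebraic convergence in every space dimension, without smoothness assumptions on the domain or the data. This covers the heat equation of \cite{JR} with $H=0.75$, whose input profile is discontinuous.

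The wave equation of \cite{JR} is not covered, because its discretizations are not uniformly sectorial. The sector condition cannot simply be replaced by dissipativity. To see this, take $n$ even and $N_i=0$. Let $A$ be block diagonal and generate rotations with the frequencies $2\pi j$, $1\le j\le n/2$, and let $B=\sqrt{2/n}\,(1,0,1,0,\dots)^\top$. Then $P=I/n$, so every ROM of order $r$ has $\cE_x^2\ge1-r/n$.

\end{document}
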